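\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\crit}{\mathrm{Crit}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Low rank regression with unknown noise covariance]{Low rank Gaussian regression with unknown noise covariance: one residual degree of freedom is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study rank selection in the multivariate regression $Y=XA+E$, when the $m$ rows of $E$ are independent centered Gaussian vectors with an arbitrary and unknown positive definite covariance $\Sigma$. Let $q$ be the rank of $X$ and $d=m-q$. For every $d\geq 1$, we prove that a criterion with no tuning parameter selects a reduced-rank least squares estimator whose prediction risk is at most $1+\varepsilon$ times that of the best rank, plus $C\varepsilon^{-6}\|\Sigma\|_{\op}(1+qe^{-c\varepsilon^3d})$, for all $\varepsilon\in(0,1]$. There is no condition on $X$, on $A$, on the number of responses or on the spectrum of $\Sigma$. No estimator can have a remainder that decays faster than exponentially in $d$. So, for fixed $\varepsilon$, of order $\log q$ residual degrees of freedom are necessary and sufficient to recover the bound that we obtain for known $\Sigma$. A single one suffices to be minimax, up to a universal constant, for all positive ranks and all covariances at once. With none, this is impossible.
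\end{abstract}

\maketitle

\section{Introduction}
Our starting point is the work of Giraud~\cite{Giraud} on the multivariate regression
\begin{equation}\label{model}
Y=XA+E,
\end{equation}
with $m$ observations, $n$ responses, a deterministic $m\times p$ design $X$ of rank $q\geq1$ and an unknown $p\times n$ matrix $A$. Let $\widehat A_r$ be a least squares estimator of $A$ among the matrices of rank at most $r$. The problem is to choose $r$ from the data so that the risk
$$\mathcal R(r)=\E\|X\widehat A_r-XA\|^2,\qquad 0\leq r\leq \nu:=\min(q,n),$$
is nearly minimal.

For noise with i.i.d.\ entries, Bunea, She and Wegkamp~\cite{BSW} use a penalty linear in $r$. Giraud~\cite{Giraud} shows that the minimal penalty is a squared expected Ky-Fan norm of the noise, and gives a criterion which does not need the variance. His aim is a procedure that can be used without knowledge of the noise. In most applications, however, the errors on the $n$ responses are correlated and have unequal variances. We therefore assume throughout, as in Anderson's original model~\cite{Anderson}, that
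\begin{center}
\emph{the rows of $E$ are independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite.}
\end{center}
The Ky-Fan norms of the noise then depend on the spectrum of $\Sigma$, and there are $n(n+1)/2$ nuisance parameters instead of one.

The information on $\Sigma$ that is free of $A$ lies in the $d=m-q$ residual degrees of freedom. With $P$ the projector onto the range of $X$, it is summarized by
$$\widehat\Sigma=Y^*(I-P)Y/d .$$
Likelihood methods invert $\widehat\Sigma$ and so require $d\geq n$. When $d=1$, the matrix $\widehat\Sigma$ has rank one, and its operator norm estimates $\Tr\,\Sigma$ rather than $\|\Sigma\|_{\op}$. We show that it is nevertheless sufficient for selecting the rank.

Write $s_1>\dots>s_\nu>0$ for the singular values of $PY$ and $v_1,\dots,v_\nu$ for its right singular vectors. Complete them into an orthonormal basis of $\R^n$ and set $s_l=0$ for $l>\nu$. For a symmetric $n\times n$ matrix $S$, define
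\begin{equation}\label{defT}
T_r(S)=q\sum_{k\leq r}\tau_k+\sum_{k\leq r<l\leq n}\frac{s_k^2\tau_l+s_l^2\tau_k}{s_k^2-s_l^2},\qquad \tau_j=v_j^*Sv_j,
\end{equation}
and
\begin{equation}\label{crit}
\crit_S(r)=\|Y-X\widehat A_r\|^2+2T_r(S).
\end{equation}
For $S=\Sigma$ this is Stein's risk estimate~\cite{Stein}, up to an additive constant. Our main result (Theorem~\ref{thm2}) is that for all $d\geq1$ and $\varepsilon\in(0,1]$, the minimizer $\hat r$ of $\crit_{\widehat\Sigma}$ satisfies
\begin{equation}\label{main}
\E\|X\widehat A_{\hat r}-XA\|^2\leq(1+\varepsilon)\min_{0\leq r\leq\nu}\mathcal R(r)+C\varepsilon^{-6}\|\Sigma\|_{\op}\big(1+q\,e^{-c\varepsilon^3d}\big),
\end{equation}
with universal constants $c,C>0$. The remainder involves neither $n$, nor $\Tr\,\Sigma$, nor the condition number of $\Sigma$. The exponential term is absent when $\Sigma$ is known. When $\Sigma$ is unknown, a term of this form is unavoidable (Proposition~\ref{proplower}).

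Let us describe the closest earlier results. The non-asymptotic procedures of~\cite{BSW,Giraud,BW} are calibrated for noise with i.i.d.\ entries, and their risk bounds lose a constant factor. For $S$ a multiple of the identity, (\ref{defT}) is the degrees of freedom formula of Yuan~\cite{Yuan} and Mukherjee, Chen, Wang and Zhu~\cite{MCWZ}, who propose it for model selection; see Hansen~\cite{Hansen} for its unbiasedness. Bellec and Zhang~\cite{BZ} prove oracle inequalities for selection by Stein's estimate among Lipschitz estimators, but rank truncation is not even continuous.

Optimal constants are known in asymptotic spiked models, from Gavish and Donoho~\cite{GD} for white noise and from Nadakuditi~\cite{Nada} and Donoho, Gavish and Romanov~\cite{DGR} for correlated noise. The method of~\cite{DGR} needs no residuals and allows more general dependence than ours. In exchange, it assumes proportional dimensions, a signal of fixed rank with a known upper bound and generic singular vectors, and a noise spectrum which converges and has no outliers. Gavish, Leeb and Romanov~\cite{GLR} use pure noise samples, in a number proportional to the dimension.

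Section~2 collects some facts on $X\widehat A_r$ and on the penalty. Section~3 treats known covariance and Section~4 unknown covariance. Section~5 contains comments, and Section~6 the proofs.

\subsection*{What is new here?}
The criterion is the natural plug-in version of a known one. Our contribution is the bound~(\ref{main}) and the lower bound that goes with it, which together tell how many residual degrees of freedom an unknown covariance costs.

The reason why $d=1$ can work is that $T_r(\Sigma)$ is a linear functional of $\Sigma$ whose coefficients are independent of $\widehat\Sigma$. Each residual row acts as a probe vector in the randomized trace estimator of Girard~\cite{Girard} and Hutchinson~\cite{Hutch}. Two difficulties remain. The coefficients contain inverse spectral gaps, on which we have no information for arbitrary $A$ and $\Sigma$. Moreover, the same probe must serve for all the ranks.

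We handle the first by replacing the trace with a log-determinant. This step combines the Gaussian change of variables formula with multiplicities (see \"Ust\"unel and Zakai~\cite{UZ}) with the Eckart--Young description of the critical points of low rank approximation (see Draisma \emph{et al.}~\cite{EDdeg}). We handle the second by splitting the penalty into dyadic pieces which are monotone in~$r$.

\subsection*{Notations}
For a matrix $B$, the symbols $B^*$, $\|B\|$, $\|B\|_{\op}$ and $\sigma_1(B)\geq\sigma_2(B)\geq\dots$ denote its transpose, its Hilbert--Schmidt norm, its operator norm and its singular values. We write $\la\cdot,\cdot\ra$ for the Hilbert--Schmidt product, $B\otimes B$ for the operator $\Delta\mapsto\la B,\Delta\ra B$, and $\preceq$ for the semidefinite order. The eigenvalues of $\Sigma$ are $\gamma_1\geq\dots\geq\gamma_n$. The letters $c$ and $C$ stand for positive universal constants which may change from line to line.

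\section{A few facts on $X\widehat A_r$ and $T_r$}
\subsection{Canonical form}
Let $[O_1,O_2]$ be an orthogonal $m\times m$ matrix whose first $q$ columns $O_1$ span the range of $X$. Set
$$M=O_1^*XA,\qquad N=O_1^*E,\qquad Z=O_1^*Y=M+N,\qquad W=O_2^*Y.$$
The $q$ rows of $N$ and the $d$ rows of $W$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\widehat\Sigma=W^*W/d$. Every $q\times n$ matrix $M$ arises from a matrix $A$ of the same rank.

Let $\Omega$ be the set of $q\times n$ matrices with $\nu$ distinct positive singular values. It is open and its complement is Lebesgue null. For $z\in\Omega$, let $z_r$ be the sum of the first $r$ terms of the singular value decomposition (SVD) of $z$. Then $X\widehat A_r=O_1Z_r$, see~\cite[Lemma~2]{Giraud}. With
$$L_r=\|Z_r-M\|^2,\qquad D_r=\la N,Z_r-M\ra,$$
we have $\mathcal R(r)=\E L_r$ and
\begin{equation}\label{rss}
\|Y-X\widehat A_r\|^2=\|W\|^2+\|N\|^2+L_r-2D_r .
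\end{equation}
The ideal penalty is thus $2D_r$.

\subsection{The derivative of the truncation}
Write $Z=\sum_{k\leq\nu}s_ku_kv_k^*$, and let $\Pi_r=\sum_{k\leq r}v_kv_k^*$ and $\Pi_r'=\sum_{k\leq r}u_ku_k^*$. For a symmetric matrix $S$, let $\Gamma_S$ be the operator $\Delta\mapsto\Delta S$ on $\R^{q\times n}$. For $k\leq\nu$ and $k<l\leq n$, define the positive semidefinite operator
$$K_{kl}=\frac{F_{kl}\otimes F_{kl}}{s_k^2-s_l^2},\qquad F_{kl}=s_ku_kv_l^*+s_lu_lv_k^*,$$
where the second term of $F_{kl}$ is omitted if $l>\nu$.

\begin{lemma}\label{lemder}
The map $z\mapsto z_r$ is smooth on $\Omega$ and its derivative at $Z$ is
\begin{equation}\label{J}
J_r=\Gamma_{\Pi_r}+\sum_{k\leq r<l\leq n}K_{kl}.
\end{equation}
Moreover $T_r(S)=\Tr(\Gamma_SJ_r)$ and $J_r\succeq(\Delta\mapsto\Pi_r'\Delta)$.
\end{lemma}
\begin{proof}
We have $Z_r=Z\Pi_r$, and $\Pi_r$ is the spectral projector of $Z^*Z$ on an isolated group of eigenvalues. It is therefore smooth, with derivative in the direction $\Delta$ equal to
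$$\sum_{k\leq r<l\leq n}\frac{v_l^*(Z^*\Delta+\Delta^*Z)v_k}{s_k^2-s_l^2}\,(v_kv_l^*+v_lv_k^*).$$
The numerator is $\la F_{kl},\Delta\ra$ and $Z(v_kv_l^*+v_lv_k^*)=F_{kl}$, which gives~(\ref{J}). The trace formula follows from $\la F_{kl}S,F_{kl}\ra=s_k^2\tau_l+s_l^2\tau_k$. The last claim follows by applying~(\ref{J}) to $Z^*$.
\end{proof}

\subsection{Regularized traces}
For $\lambda>0$, a matrix $S\succeq0$ and an operator $R\succeq0$ on $\R^{q\times n}$, we set
$$t_\lambda(S,R)=\lambda^{-1}\log\det(I+\lambda\Gamma_SR).$$
The operator $\Gamma_SR$ has the same nonnegative eigenvalues as $\Gamma_S^{1/2}R\Gamma_S^{1/2}$ and $R^{1/2}\Gamma_SR^{1/2}$. We use three properties.
\begin{itemize}
\item[(P1)] $t_\lambda(S,R)$ increases to $\Tr(\Gamma_SR)$ as $\lambda$ decreases to $0$.
\item[(P2)] $t_\lambda(S,R)$ is nondecreasing and subadditive in $R$.
\item[(P3)] $t_{2\lambda}(S_1,R)+t_{2\lambda}(S_2,R)\leq t_\lambda(S_1+S_2,R)$.
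\end{itemize}
Subadditivity is the inequality $\det(I+H+H')\leq\det(I+H)\det(I+H')$ for $H,H'\succeq0$, and (P3) is the concavity of $\log\det$.

\section{The case of known covariance}
We first give the bound against which the case of unknown covariance will be measured.

\begin{theorem}\label{thm1}
Let $\hat r$ minimize $\crit_\Sigma$ over $\{0,\dots,\nu\}$. For all $X$, $A$, $\Sigma$ and all $\varepsilon\in(0,1]$,
$$\E\|X\widehat A_{\hat r}-XA\|^2\leq(1+\varepsilon)\min_r\mathcal R(r)+C\varepsilon^{-6}\|\Sigma\|_{\op}.$$
\end{theorem}

For this theorem, we need $T_r(\Sigma)$ not to fall much below $D_r$. We prove more: this remains true after the large eigenvalues of $\Gamma_\Sigma J_r$ have been damped by a logarithm. The stronger form is needed in Section~4, because a few probe vectors cannot estimate the contribution of a few large eigenvalues.

\begin{proposition}\label{prop1}
Assume that $\|\Sigma\|_{\op}=1$ and let $\eta\in(0,1/4]$. There is a random variable $\zeta_1\geq0$ with $\E\zeta_1\leq C\eta^{-6}$ such that, almost surely,
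$$D_r\leq t_{\eta^2/4}(\Sigma,J_r)+C\eta L_r+\zeta_1\qquad\text{for all }0\leq r\leq\nu.$$
\end{proposition}

\section{The case of unknown covariance}
We now state the main result.

\begin{theorem}\label{thm2}
Assume that $d=m-q\geq1$, and let $\hat r$ minimize $\crit_{\widehat\Sigma}$ over $\{0,\dots,\nu\}$. For all $X$, $A$, $\Sigma$ and all $\varepsilon\in(0,1]$,
$$\E\|X\widehat A_{\hat r}-XA\|^2\leq(1+\varepsilon)\min_r\mathcal R(r)+C\varepsilon^{-6}\|\Sigma\|_{\op}\big(1+q\,e^{-c\varepsilon^3d}\big).$$
\end{theorem}

The estimator does not depend on $\varepsilon$. Hence, along any sequence of problems with $d\geq1$, its risk is at most $(1+o(1))\mathcal R^*$, where $\mathcal R^*=\min_r\mathcal R(r)$, in each of the following cases:
\begin{itemize}
\item $\mathcal R^*/(q\|\Sigma\|_{\op})\to\infty$, even if $d=1$;
\item $\mathcal R^*/(q\|\Sigma\|_{\op})$ is bounded away from zero and $d\to\infty$, however slowly;
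\item $\mathcal R^*/\|\Sigma\|_{\op}\to\infty$ and $d/\log(2q)\to\infty$.
\end{itemize}
The step from $\Sigma$ to $\widehat\Sigma$ is the following uniform bound.

\begin{proposition}\label{prop2}
Assume that $d\geq1$ and $\|\Sigma\|_{\op}=1$, and let $\eta\in(0,1/4]$. There is a random variable $\zeta_2\geq0$ with $\E\zeta_2\leq C\eta^{-4}q\,e^{-\eta^3d/32}$ such that, almost surely,
$$(1-2\eta)\,t_{\eta^2/4}(\Sigma,J_r)\leq T_r(\widehat\Sigma)+\zeta_2\qquad\text{for all }0\leq r\leq\nu.$$
\end{proposition}

We turn to the converse. Ordinary least squares has risk $\mathcal R(\nu)=q\,\Tr\,\Sigma$. The next proposition applies to any estimator, not necessarily of low rank, which stays within a constant factor of this risk.

\begin{proposition}\label{proplower}
Let $d\geq0$, $1\leq k\leq\nu$ and $K\geq1$. Let $\widetilde A$ be an estimator, not depending on $\Sigma$, such that $\E\|X\widetilde A-XA\|^2\leq Kq\,\Tr\,\Sigma$ for all $\Sigma$ and all $A$ of rank at most $k$. Then there is a covariance with $\|\Sigma\|_{\op}=1$ and $\Tr\,\Sigma\leq2k$ for which the risk at $A=0$ is at least
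$$\frac{qk}{3}\,(16K)^{-kd/2}.$$
\end{proposition}

Suppose that an estimator has risk at most $C_0\mathcal R^*+B\|\Sigma\|_{\op}$ for all $A$ and $\Sigma$. Either $B>q$, or the proposition applies with $k=1$ and $K=C_0+1$. Since $\mathcal R^*=0$ at $A=0$, we get in both cases
$$B\geq\frac q3\,\big(16(C_0+1)\big)^{-d/2}.$$
For fixed $\varepsilon$, the term by which Theorem~\ref{thm2} exceeds Theorem~\ref{thm1} is therefore necessary, up to the constants in front and in the exponent. In particular, a remainder of order $\|\Sigma\|_{\op}$ can be achieved if and only if $d$ is at least of order $\log q$.

\subsection*{Minimax adaptation}
For $1\leq r\leq\nu$, set
$$\psi(r,\Sigma)=r\,\Tr\,\Sigma+q(\gamma_1+\dots+\gamma_r).$$
For $\Sigma=\sigma^2I$ this is the usual rate $r(n+q)\sigma^2$.

\begin{corollary}\label{cor}
Let $X$ be any design of rank $q\geq1$.
\begin{itemize}
\item[(i)] For $1\leq r\leq\nu$, the minimax risk over $\{A:\rank(A)\leq r\}$ is at least $\psi(r,\Sigma)/2$, even when $\Sigma$ is known.
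\item[(ii)] If $d\geq1$, the estimator of Theorem~\ref{thm2} has risk at most $C\psi(r,\Sigma)$ for all $\Sigma$, all $1\leq r\leq\nu$ and all $A$ of rank at most $r$.
\item[(iii)] Let $d=0$ and $1\leq k\leq\nu$. If an estimator has risk at most $C_1\psi(r,\Sigma)$ for all $\Sigma$, all $1\leq r\leq k$ and all $A$ of rank at most $r$, then $C_1\geq k/9$.
\end{itemize}
\end{corollary}

The factor in (iii) is, up to a constant, the one paid by always using $\widehat A_k$. So when $d=0$, selecting the rank brings nothing in the worst case. This contrasts with $\Sigma=\sigma^2I$, where Giraud~\cite[Corollary~1]{Giraud} obtains adaptation for $d=0$ up to ranks proportional to $\nu$.

\section{Comments}
\subsection{Link with PCA}
Suppose that we observe $q$ noisy signals $Z=M+N$ in $\R^n$, and $d$ blank samples containing only noise. This is model~(\ref{model}) with $X$ the $q\times q$ identity stacked above $d$ zero rows, and $Z_r$ is the reconstruction from $r$ principal components. Theorem~\ref{thm2} then gives a rule for the number of components from one blank sample. The rule remains valid when $\Sigma$ has spikes of its own, which the singular values of $Z$ alone cannot tell from the signal.

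\subsection{Sublinear penalties}
For white noise, the Ky-Fan penalty of~\cite{Giraud} and the linear penalty of~\cite{BSW} differ by a bounded factor. For correlated noise the distinction affects the rate. Indeed $\psi(r,\Sigma)$ is smaller than its linear majorant $r\psi(1,\Sigma)$ by a factor of order $r$ when $\Tr\,\Sigma$ is of order $\gamma_1$.

\subsection{Scope}
The proofs use Gaussian noise, independent rows, and the fact that the columns of $\E Y$ lie in the range of $X$. The oracle in Theorems~\ref{thm1} and~\ref{thm2} is the best deterministic rank for unweighted least squares, while Corollary~\ref{cor} compares with all estimators. We do not claim that the powers of $\varepsilon$ are optimal.

\section{Proof of the main results}
In Sections~\ref{sec-cv} to~\ref{sec-thm} we assume, by homogeneity, that $\|\Sigma\|_{\op}=1$. We write $\rho=\Tr\,\Sigma\geq1$.

\subsection{A change of variables}\label{sec-cv}
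Fix $r$, a real number $\lambda$ and an orthogonal projector $Q$ of $\R^n$ commuting with $\Sigma$. Define on $\Omega$
$$\Phi(z)=z-\lambda(z_r-M)\Sigma Q.$$
The density $\varphi(z)\propto\exp(-\|(z-M)\Sigma^{-1/2}\|^2/2)$ of $Z$ satisfies
$$\frac{\varphi(\Phi(Z))}{\varphi(Z)}=\exp\Big(\lambda\la N,(Z_r-M)Q\ra-\frac{\lambda^2}2\|(Z_r-M)Q\Sigma^{1/2}\|^2\Big).$$
For a Borel set $\mathcal B\subset\Omega$, the area formula for smooth maps~\cite[Section~3.3]{EG} gives
\begin{equation}\label{area}
\E\Big[\mathbf 1_{Z\in\mathcal B}\,\big|\det(I-\lambda\Gamma_{\Sigma Q}J_r)\big|\,\frac{\varphi(\Phi(Z))}{\varphi(Z)}\Big]=\int\#\{z\in\mathcal B:\Phi(z)=y\}\,\varphi(y)\,dy.
\end{equation}

If $\lambda<0$ and $Q=I$, then $\Phi$ is injective. Indeed, $\Phi(z)=\Phi(z')$ implies
$$\|(z-z')\Sigma^{-1/2}\|^2=\lambda\la z_r-z_r',z-z'\ra,$$
and this scalar product is nonnegative, as one sees by adding $\|z-z_r\|^2\leq\|z-z_r'\|^2$ and $\|z'-z_r'\|^2\leq\|z'-z_r\|^2$. Changing the sign of $\lambda$, we obtain
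\begin{equation}\label{lowerexp}
\E\exp\big(\lambda\,t_\lambda(\Sigma,J_r)-\lambda D_r-\lambda^2L_r/2\big)\leq1\qquad\text{for all }\lambda>0.
\end{equation}
By Jensen's inequality, $\E\,t_\lambda(\Sigma,J_r)\leq\E D_r+\lambda\E L_r/2$. Letting $\lambda\downarrow0$ and using (P1),
\begin{equation}\label{mean}
\E\,T_r(\Sigma)\leq\E D_r .
\end{equation}
For white noise, (\ref{mean}) is a case of~\cite[Theorem~2]{HS}.

For $\lambda>0$ the map $\Phi$ need not be injective, and we count the preimages. Set $\Omega_0=\Omega$ and
$$\Omega_r=\{z\in\Omega:\ \sigma_r(z)^2>4\|z_r-M\|^2\}\qquad\text{for }r\geq1.$$

\begin{lemma}\label{lemcount}
Let $\lambda>0$ with $\lambda\|\Sigma Q\|_{\op}\leq1/2$, and let $k=\rank(Q)$. For almost every $y$, the equation $\Phi(z)=y$ has
\begin{itemize}
\item[(a)] at most $\binom\nu r$ solutions in $\Omega$,
\item[(b)] at most $\sum_{j\leq2k}\binom\nu j$ solutions in $\Omega$,
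\item[(c)] at most one solution in $\Omega_r$.
\end{itemize}
\end{lemma}
\begin{proof}
For $r=0$ the map $\Phi$ is a translation, so let $r\geq1$. The matrix $\Lambda=(I-\lambda\Sigma Q)^{1/2}$ has its eigenvalues in $[2^{-1/2},1]$. Set $y'=(y-\lambda M\Sigma Q)\Lambda^{-1}$, which belongs to $\Omega$ for almost every $y$. The equation $\Phi(z)=y$ reads
$$y'=z_r\Lambda+(z-z_r)\Lambda^{-1}.$$
Since $z_r^*(z-z_r)=0$ and $z_r(z-z_r)^*=0$, the two terms on the right have orthogonal column spaces and orthogonal row spaces. Their SVDs thus concatenate into the SVD of $y'$. Hence $z_r\Lambda$ is the sum of the terms of the SVD of $y'$ indexed by some set $\mathcal I(z)\subset\{1,\dots,\nu\}$ of size $r$. This set determines $z$, which proves (a).

Suppose that $\mathcal I(z)$ has more than $k$ elements larger than $r$. Then $r>k$, the set $\mathcal I(z)$ contains fewer than $r-k$ elements of $\{1,\dots,r\}$, and its complement contains more than $k$ of them. Therefore
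$$\sigma_{r-k}(z_r\Lambda)<\sigma_r(y')\leq\sigma_{k+1}\big((z-z_r)\Lambda^{-1}\big).$$
But $\Lambda-I$ and $\Lambda^{-1}-I$ have rank $k$, so Weyl's inequalities give
$$\sigma_{r-k}(z_r\Lambda)\geq\sigma_r(z_r)\geq\sigma_1(z-z_r)\geq\sigma_{k+1}\big((z-z_r)\Lambda^{-1}\big),$$
a contradiction. The symmetric difference of $\mathcal I(z)$ and $\{1,\dots,r\}$ thus has at most $2k$ elements, which proves (b).

If $z\neq z'$ are two solutions, each of $\mathcal I(z)$ and $\mathcal I(z')$ contains an index missing from the other. Hence
\begin{align*}
\tfrac12\big(\sigma_r(z)^2+\sigma_r(z')^2\big)&\leq\sigma_r(z_r\Lambda)^2+\sigma_r(z_r'\Lambda)^2\leq\|(z_r-z_r')\Lambda\|^2\\
&\leq2\|z_r-M\|^2+2\|z_r'-M\|^2,
\end{align*}
so $z$ and $z'$ cannot both lie in $\Omega_r$.
\end{proof}

\subsection{Two technical lemmas}
The first lemma allows us to absorb error terms into the loss.

\begin{lemma}\label{lemloss}
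There is a random variable $\zeta_0\geq0$ with $\E\zeta_0\leq C$ such that, almost surely,
$$(D_r)_++r\rho+q\,\mathbf 1_{Z\notin\Omega_r}\leq CL_r+\zeta_0\qquad\text{for all }0\leq r\leq\nu.$$
\end{lemma}
\begin{proof}
From $Z_r-M=N\Pi_r-M(I-\Pi_r)$ we get
$$L_r=\|N\Pi_r\|^2+\|M(I-\Pi_r)\|^2,\qquad D_r=\|N\Pi_r\|^2-\la N,M(I-\Pi_r)\ra.$$
Let $P_r$ be the projector onto the first $\min(2r,q)$ left singular vectors of $M$, and let $b_r^2=\sum_{j>r}\sigma_j(M)^2$. Since $Z_r$ has rank $r$, we have $b_r^2\leq L_r$. Write $(I-P_r)M=b_r\overline M$, with $\overline M=0$ if $b_r=0$. Then $\|\overline M\|\leq1$, and $r\|\overline M\|_{\op}^2\leq1$ because $r\sigma_{2r+1}(M)^2\leq b_r^2$. The decomposition
$$\la N,M(I-\Pi_r)\ra=\la P_rN,M(I-\Pi_r)\ra+b_r\la N,\overline M\ra-b_r\la\overline M^*N,\Pi_r\ra$$
yields
$$D_r\leq L_r+V_r\sqrt{L_r},\qquad V_r=\|P_rN\|+|\la N,\overline M\ra|+\sqrt r\,\|\overline M^*N\|.$$
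The variable $V_r$ is a $3$-Lipschitz function of the standard Gaussian matrix $N\Sigma^{-1/2}$, and $\E V_r\leq\sqrt{2r\rho}+1+\sqrt{r\rho}$. Let $x\geq0$. By Gaussian concentration, with probability at least $1-e^{-r-x}$,
\begin{equation}\label{e1}
D_r\leq L_r+C\sqrt{L_r(r\rho+1+x)}.
\end{equation}
Next, Lemma~\ref{lemder} and (P2) give $t_1(\Sigma,J_r)\geq r\log\det(I+\Sigma)\geq r\rho\log2$. By~(\ref{lowerexp}) with $\lambda=1$, with probability at least $1-e^{-r/4-x}$,
\begin{equation}\label{e2}
r\rho\log2\leq D_r+L_r/2+r/4+x.
\end{equation}
Both inequalities hold for all $r$ with probability at least $1-7e^{-x}$. Since $\rho\geq1$ and $\log2>1/4$, inserting~(\ref{e1}) in~(\ref{e2}) gives $r\rho\leq C(L_r+1+x)$. Then~(\ref{e1}) gives the same bound for $(D_r)_+$. Integrating in $x$,
$$\E\max_r\big((D_r)_++r\rho-CL_r\big)_+\leq C.$$

Finally, if $Z\in\Omega\setminus\Omega_r$, then $\|N\|_{\op}\leq\|Z-Z_r\|_{\op}+\sqrt{L_r}\leq s_r+\sqrt{L_r}\leq3\sqrt{L_r}$. Let $e$ be a leading unit eigenvector of $\Sigma$. The variable $\chi=\|Ne\|^2$ has the $\chi^2_q$ distribution and $\chi\leq\|N\|_{\op}^2$. So
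$$q\,\mathbf 1_{Z\notin\Omega_r}\leq18L_r+(q-2\chi)_+\leq18L_r+(q-\chi)^2/q,$$
and the last term has mean $2$.
\end{proof}

For $\lambda>0$, the determinant in~(\ref{area}) can vanish. We deal with this by averaging its logarithm over $\lambda$. The weight is chosen so that the average produces a regularized trace.

\begin{lemma}\label{lemavg}
Let $D\in\R$, $L\geq0$, $\eta\in(0,1)$, and let $h_1,h_2,\dots$ be finitely many nonnegative numbers. Let $\xi$ be the mean of
$$f(u)=uD-u^2L/2+\sum_j\log|1-uh_j|$$
under the probability on $[\eta^2,1]$ with density proportional to $u^{-5/2}$. Then
$$(1-\eta)D\leq\frac{1+\eta}{\eta^2}\sum_j\log(1+\eta^2h_j)+\frac{\eta L}2+\frac{\xi_+}{3\eta^2}.$$
\end{lemma}
\begin{proof}
For $x\geq0$, set
$$g(x)=-\frac12\int_1^\infty\log|1-ux|\,u^{-5/2}\,du=-\int_0^1v^2\log|1-x/v^2|\,dv.$$
We claim that $|g(x)|\leq\log(1+x)$. For $u\geq1$ we have $|1-ux|\leq(1+x)^u$, which gives $-g(x)\leq\log(1+x)$. For the other side, an antiderivative of $v^2\log|v^2-s^2|$ is
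$$\tfrac13\big[(v^3-s^3)\log|v-s|+(v^3+s^3)\log(v+s)\big]-\tfrac29v^3-\tfrac23s^2v,$$
so that
$$3g(s^2)=2s^2-(1-s^3)\log|1-s|-(1+s^3)\log(1+s).$$
For $x<1$, expanding in series gives
$$g(x)=x-\sum_{j\geq2}\frac{x^j}{j(2j-3)}\leq x-\frac{x^2}2\leq\log(1+x).$$
On $[1,\infty)$ the function $g$ is decreasing by its definition, and $g(1)=\frac23(1-\log2)<\log2$. The claim follows.

Using the claim and $\log(1+h)\leq\eta^{-2}\log(1+\eta^2h)$, we get for $h\geq0$
$$-\int_{\eta^2}^1\log|1-uh|\,u^{-5/2}\,du=2\eta^{-3}g(\eta^2h)-2g(h)\leq2\eta^{-3}(1+\eta)\log(1+\eta^2h).$$
Therefore
$$\tfrac23\eta^{-3}\xi_+\geq\int_{\eta^2}^1f(u)u^{-5/2}\,du\geq2(\eta^{-1}-1)D-L-2\eta^{-3}(1+\eta)\sum_j\log(1+\eta^2h_j).$$
It remains to multiply by $\eta/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop1}}
The count $\binom\nu r$ is too large when $\rho$ is small. We therefore use it only in the directions of small variance, and use Lemma~\ref{lemcount}(b) in the remaining ones.

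Set $a=3\log(1/\eta)$ and $k_0=\lceil a\eta^{-3}\rceil$. Let $Q_1$ be the projector onto the first $\min(k_0,n)$ eigenvectors of $\Sigma$ and $Q_2=I-Q_1$. Then $\|\Sigma Q_i\|_{\op}\leq w_i$, where $w_1=1$ and $w_2=\min(1,\rho/k_0)$. Put
$$D_{i,r}=\la N,(Z_r-M)Q_i\ra,\qquad L_{i,r}=\|(Z_r-M)Q_i\|^2 .$$
Apply Lemma~\ref{lemavg} to $D=D_{i,r}/(2w_i)$, $L=L_{i,r}/(2w_i)$ and the eigenvalues $h_j$ of $\Gamma_{\Sigma Q_i}J_r/(2w_i)$. Call $f_{i,r}$ and $\xi_{i,r}$ the corresponding function and mean. We obtain
$$(1-\eta)D_{i,r}\leq(1+\eta)\,t_{\eta^2/(2w_i)}(\Sigma Q_i,J_r)+\eta L_{i,r}/2+\eta^{-2}w_i(\xi_{i,r})_+ .$$
Since $w_i\leq1$, (P1) allows us to replace $t_{\eta^2/(2w_i)}$ by $t_{\eta^2/2}$. Summing over $i$ and using (P3),
\begin{equation}\label{sum}
(1-\eta)D_r\leq(1+\eta)\,t_{\eta^2/4}(\Sigma,J_r)+\eta L_r/2+\mathcal E_r,
\end{equation}
where $\mathcal E_r=\eta^{-2}\big[(\xi_{1,r})_++w_2(\xi_{2,r})_+\big]$.

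We now bound $\mathcal E_r$. For $u\in[\eta^2,1]$, take $\lambda=u/(2w_i)$ and $Q=Q_i$ in~(\ref{area}). Then $\lambda\|\Sigma Q_i\|_{\op}\leq1/2$, and $\E[\mathbf 1_{Z\in\mathcal B}\,e^{f_{i,r}(u)}]$ is at most the left-hand side of~(\ref{area}). Moreover, for any integer $J\geq0$,
$$\sum_{j\leq J}\binom\nu j\leq e^{aJ}(1+e^{-a})^\nu\leq\exp(aJ+\eta^3q).$$
Lemma~\ref{lemcount}, Jensen's inequality in $u$ and Fubini's theorem thus give
$$\E\big[\mathbf 1_{Z\in\Omega_r}e^{\xi_{i,r}}\big]\leq1,\qquad\E\,e^{\xi_{i,r}}\leq e^{\beta_{i,r}},$$
with $\beta_{1,r}=2ak_0+\eta^3q$ and $\beta_{2,r}=ar+\eta^3q$. Consequently the variable
$$\Xi=\max_{i,r}\big(\xi_{i,r}-\beta_{i,r}\mathbf 1_{Z\notin\Omega_r}-\eta^3r\big)_+$$
satisfies $\E e^{\Xi}\leq1+4\sum_{r\geq0}e^{-\eta^3r}\leq5+4\eta^{-3}$, whence $\E\,\Xi\leq C\log(1/\eta)$. Since $w_2\leq1$, $w_2a\leq\eta^3\rho$ and $\rho\geq1$, we have
$$\mathcal E_r\leq2\eta^{-2}(\Xi+ak_0)+3\eta r\rho+2\eta q\,\mathbf 1_{Z\notin\Omega_r}.$$
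Dividing~(\ref{sum}) by $1+\eta$ and then using Lemma~\ref{lemloss},
\begin{align*}
D_r-t_{\eta^2/4}(\Sigma,J_r)&\leq2\eta(D_r)_++\eta L_r/2+\mathcal E_r\\
&\leq C\eta L_r+3\eta\zeta_0+2\eta^{-2}(\Xi+ak_0).
\end{align*}
The sum $\zeta_1$ of the last two terms has mean at most $C\eta^{-5}\log^2(1/\eta)\leq C\eta^{-6}$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop2}}
We work conditionally on $Z$, which is independent of $\widehat\Sigma$. Set $\lambda=\eta^2/4$ and abbreviate
$$t(R)=t_\lambda(\Sigma,R),\qquad\widehat T(R)=\Tr(\Gamma_{\widehat\Sigma}R).$$
We say that a family of operators has \emph{width} $b$, a positive integer, if there is a subspace $U\subset\R^q$ of dimension at most $b$ which contains the columns of every matrix in their ranges.

\begin{lemma}\label{lemchain}
Let $0\preceq R_1\preceq R_2\preceq\dots$ be a finite deterministic family of width $b$, and let $\Theta=\max_i\big((1-2\eta)t(R_i)-\widehat T(R_i)\big)_+$. Then
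$$(\E\,\Theta^2)^{1/2}\leq C\eta^{-4}\,b\,e^{-\eta^3d/32}.$$
\end{lemma}
\begin{proof}
Consider first one operator $R$ of the family. An orthonormal basis of $U$ identifies $H=\Gamma_\Sigma^{1/2}R\Gamma_\Sigma^{1/2}$ with a $b\times b$ array of $n\times n$ blocks $H_{ij}$, after adding zero blocks if $\dim U<b$. With $\overline H=\sum_iH_{ii}$, the variable $\widehat T(R)$ is the average of $d$ independent copies of $G^*\overline HG$, where $G\sim\mathcal N(0,I_n)$. So for $\theta>0$,
\begin{equation}\label{laplace}
\E\,e^{-\theta\widehat T(R)}=\det(I+2\theta\overline H/d)^{-d/2}.
\end{equation}
Let $0<\ell\leq t(R)$ and $\kappa=\eta^3d/8$. We bound $\p(\widehat T(R)<(1-\eta)\ell)$ in two ways.

By the concavity of $\log\det$ and Fischer's inequality $\det(I+\lambda H)\leq\prod_i\det(I+\lambda H_{ii})$,
$$\log\det(I+\lambda\overline H/b)\geq\frac1b\sum_i\log\det(I+\lambda H_{ii})\geq\frac{\lambda\,t(R)}b .$$
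For $\theta=\lambda d/(2b)$, the right-hand side of~(\ref{laplace}) is thus at most $e^{-\theta\ell}$. By Markov's inequality, the probability is at most $e^{-\theta\eta\ell}=e^{-\kappa\ell/b}$.

We also have $\Tr\,\overline H\geq\ell$ by (P1). For $\theta=\eta d/(2\ell)$, the right-hand side of~(\ref{laplace}) is thus at most $(1+\eta)^{-d/2}$. The probability is then at most $\exp\big(\frac d2[\eta(1-\eta)-\log(1+\eta)]\big)\leq e^{-\eta^2d/4}\leq e^{-\kappa}$. The geometric mean of the two bounds gives
\begin{equation}\label{tail}
\p\big(\widehat T(R)<(1-\eta)\ell\big)\leq e^{-\kappa(1+\ell/b)/2}.
\end{equation}

For $j\in\mathbb Z$, let $x_j=(1+\eta)^j$. Let $i_j$ be the first index with $t(R_{i_j})\geq bx_j$, and let $\mathcal A_j=\{\widehat T(R_{i_j})<(1-\eta)bx_j\}$. If there is no such index, set $\mathcal A_j=\emptyset$. Indices with $t(R_i)=0$ do not contribute to $\Theta$. For any other $i$, choose $j$ with $bx_j\leq t(R_i)<bx_{j+1}$. Then
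$$(1-2\eta)t(R_i)\leq(1-\eta)bx_j\qquad\text{and}\qquad\widehat T(R_i)\geq\widehat T(R_{i_j})\geq0.$$
It follows that $\Theta^2\leq b^2\sum_jx_j^2\mathbf 1_{\mathcal A_j}$. By~(\ref{tail}) and comparison with an integral,
$$\E\,\Theta^2\leq b^2e^{-\kappa/2}\sum_{j\in\mathbb Z}x_j^2e^{-\kappa x_j/2}\leq b^2e^{-\kappa/2}\,\frac8\eta\int_0^\infty xe^{-\kappa x/2}\,dx=\frac{32\,b^2e^{-\kappa/2}}{\eta\kappa^2}.$$
We conclude by $\kappa\geq\eta^3/8$.
\end{proof}

The family $(J_r)$ is not monotone, so we decompose it. Let $2^{j_0}$ be the smallest power of two with $2^{j_0}\geq\nu$. For $0\leq j<j_0$, split $\{1,\dots,2^{j_0}\}$ into $2^j$ consecutive intervals of length $2^{j_0-j}\leq2q2^{-j}$, called the intervals of level $j$. Write $I^-$ and $I^+$ for the left and right halves of an interval $I$. For each pair $k<l\leq\nu$ there is exactly one interval with $k\in I^-$ and $l\in I^+$. Hence~(\ref{J}) gives $J_r=R_r^0+\sum_IR_r^I$, where
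$$R_r^0=\Gamma_{\Pi_r}+\sum_{k\leq r,\ \nu<l\leq n}K_{kl},\qquad R_r^I=\sum_{\substack{k\in I^-,\ l\in I^+\\ k\leq r<l\leq\nu}}K_{kl}.$$

The family $(R_r^0)_{r\leq\nu}$ is nondecreasing and has width $q$. The operator $R_r^I$ vanishes for $r\notin I$, is nondecreasing in $r\in I^-$, and is nonincreasing in $r\in I^+$. These two families have width $|I|$, since the columns of $F_{kl}$ lie in the span of $u_k$ and $u_l$.

Let $\Theta^0$ be the variable of Lemma~\ref{lemchain} for $(R_r^0)$. Let $\Theta_j$ be the largest of these variables over the $2^{j+1}$ monotone families of level $j$. A given $r$ belongs to at most one interval of each level. As $t$ is subadditive and $\widehat T$ is linear,
$$(1-2\eta)t(J_r)-\widehat T(J_r)\leq\zeta_2:=\Theta^0+\sum_{j<j_0}\Theta_j .$$
Bounding each maximum by the square root of the sum of the squares, Lemma~\ref{lemchain} gives
$$\E[\zeta_2\mid Z]\leq C\eta^{-4}e^{-\eta^3d/32}\Big(q+\sum_{j\geq0}2^{(j+1)/2}\,2q\,2^{-j}\Big)\leq C\eta^{-4}q\,e^{-\eta^3d/32}.$$
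Since $\widehat T(J_r)=T_r(\widehat\Sigma)$, the proof is complete.\hfill$\square$

\subsection{Proof of Theorems~\ref{thm1} and~\ref{thm2}}\label{sec-thm}
Let $S=\Sigma$ for Theorem~\ref{thm1} and $S=\widehat\Sigma$ for Theorem~\ref{thm2}. In both cases,
\begin{equation}\label{unif}
D_r-T_r(S)\leq C\eta L_r+\zeta\qquad\text{for all }r .
\end{equation}
For $S=\Sigma$ this holds with $\zeta=\zeta_1$, by Proposition~\ref{prop1} and (P1). For $S=\widehat\Sigma$, Propositions~\ref{prop1} and~\ref{prop2} give
$$(1-2\eta)D_r\leq T_r(\widehat\Sigma)+C\eta L_r+\zeta_1+\zeta_2,$$
and Lemma~\ref{lemloss} then gives~(\ref{unif}) with $\zeta=\zeta_0+\zeta_1+\zeta_2$.

Fix a deterministic $r$. By~(\ref{rss}), the inequality $\crit_S(\hat r)\leq\crit_S(r)$ means that
$$L_{\hat r}\leq L_r+2\big(T_r(S)-D_r\big)+2\big(D_{\hat r}-T_{\hat r}(S)\big).$$
Since $\widehat\Sigma$ is unbiased and independent of $Z$, (\ref{mean}) gives $\E\,T_r(S)=\E\,T_r(\Sigma)\leq\E D_r$ in both cases. Also $\E L_{\hat r}\leq\sum_j\E L_j<\infty$. Taking expectations and using~(\ref{unif}) at $\hat r$,
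$$(1-2C\eta)\,\E L_{\hat r}\leq\mathcal R(r)+2\,\E\zeta .$$
Both theorems follow by taking $\eta=c\varepsilon$ with $c$ small enough.\hfill$\square$

\subsection{Proof of Proposition~\ref{proplower}}
Set $\sigma^2=1/(16K)$ and $\delta=\sigma^2/n$. Let $\Sigma_0$ and $\Sigma_1$ be diagonal, with their first $k$ entries equal to $1$ and $\sigma^2$ respectively, and all other entries equal to $\delta$. Then $\|\Sigma_0\|_{\op}=1$, $\Tr\,\Sigma_0\leq2k$ and $\Tr\,\Sigma_1\leq2k\sigma^2$.

Under $\p_0$, let $A=0$ and $\Sigma=\Sigma_0$. Under $\p_1$, let $\Sigma=\Sigma_1$ and let $M$ be random and independent of the noise, with i.i.d.\ $\mathcal N(0,1-\sigma^2)$ entries in its first $k$ columns and zeros elsewhere. It corresponds to $A=X^+O_1M$, which has rank at most $k$, where $X^+$ is the pseudo-inverse of $X$.

The matrix $Z$ has the same law under $\p_0$ and $\p_1$, and is independent of $W$ under both. The density of $W$ under $\p_1$ is at most $\sigma^{-kd}$ times its density under $\p_0$. Therefore
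$$\E_0\|X\widetilde A\|^2\geq\sigma^{kd}\,\E_1\|X\widetilde A\|^2.$$
Now $\E_1\|XA\|^2=qk(1-\sigma^2)\geq15qk/16$, while the hypothesis gives $\E_1\|X\widetilde A-XA\|^2\leq2Kqk\sigma^2=qk/8$. By the triangle inequality in $L^2$,
$$\E_1\|X\widetilde A\|^2\geq qk\big(\sqrt{15/16}-\sqrt{1/8}\big)^2\geq qk/3 .$$
This proves the proposition with $\Sigma=\Sigma_0$.\hfill$\square$

\subsection{Minimax rate: proof of Corollary~\ref{cor}}
(i) The matrices $M$ of rank at most $r$ contain two linear spaces: the matrices supported on the first $r$ rows, and the matrices with $M=MQ$, where $Q$ is the projector onto the first $r$ eigenvectors of $\Sigma$. In both cases, the component of $N$ in the space is independent of the orthogonal component. The problem thus reduces to estimating an unrestricted Gaussian mean, whose minimax risk is the trace of the covariance. The two traces are $r\,\Tr\,\Sigma$ and $q(\gamma_1+\dots+\gamma_r)$, and the larger is at least $\psi(r,\Sigma)/2$.

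(ii) If $\rank(M)\leq r$, then $\|Z-Z_r\|\leq\|N\|$, that is $L_r\leq2D_r$. Since $Z_r-M$ has rank at most $2r$, we have $D_r\leq\big(\|NQ\|+\sqrt{2r}\,\|N(I-Q)\|_{\op}\big)\sqrt{L_r}$. Hence
$$L_r\leq8\|NQ\|^2+16r\|N(I-Q)\|_{\op}^2 .$$
For a standard Gaussian $q\times n$ matrix $G$ and a fixed $n\times n$ matrix $S$, the Chevet--Gordon inequality~\cite{Gordon} states that $\E\|GS\|_{\op}\leq\sqrt q\,\|S\|_{\op}+\|S\|$. By the Gaussian Poincar\'e inequality, the variance of $\|GS\|_{\op}$ is at most $\|S\|_{\op}^2$. So $\E\|N(I-Q)\|_{\op}^2\leq3q\gamma_r+2\,\Tr\,\Sigma$. Together with $\E\|NQ\|^2=q(\gamma_1+\dots+\gamma_r)$, this gives $\mathcal R(r)\leq C\psi(r,\Sigma)$. We conclude by Theorem~\ref{thm2} with $\varepsilon=1$, whose remainder is at most $Cq\gamma_1\leq C\psi(r,\Sigma)$.

(iii) Since $\psi(k,\Sigma)\leq2q\,\Tr\,\Sigma$, Proposition~\ref{proplower} applies with $K=\max(1,2C_1)$. For the covariance that it provides, we get $qk/3\leq C_1\psi(1,\Sigma)\leq C_1(2k+q)\leq3C_1q$.\hfill$\square$

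\end{document}
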